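\documentclass[final,1p,times,number]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}

\begin{document}

\begin{frontmatter}
\title{A capacity law for the best relative error of Stein-equation methods
for the matrix exponential on an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\star$-method of Pozza and Zahid obtains $e^{(t+1)A}v$ for all $t\in[-1,1]$
from one Stein equation $X-TXA^T=bv^T$, with $T$ of size $M$. We determine, up to a
polynomial factor, the best relative error that a method of this form can guarantee
for all $t$, all $v$, and all normal matrices $A$ with spectrum in a given set $\Omega$.
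If $\Omega$ is compact and connected, with connected complement and logarithmic capacity
$\gamma>0$, this error lies between $\mu_M/17$ and $C(M+2\gamma)^6\mu_M$. Here $\mu_M$ is
the $(M+1)$-st singular value of the finite Fourier transform with bandwidth $2\gamma$,
and $C$ is an absolute constant. At this precision, the shape and position of $\Omega$
play no role. For a fixed relative tolerance and large $\gamma$, the smallest equation has
size $4\gamma/\pi+O(\ln^2\gamma)$. On a long segment starting at the origin, the Legendre
basis needs asymptotically at least $\pi$ times this size.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper asks how accurately the function $u(t)=e^{(t+1)A}v$, $t\in\I=[-1,1]$, can be
recovered from a Stein matrix equation of a given size. The question comes from the
$\star$-method of Pozza and Zahid \cite{PZ}. They expand the Heaviside function in $M$
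Legendre polynomials, solve one Stein equation with the resulting $M\times M$ coefficient
matrix, and read off $u(t)$ at any time. Let $A$ be diagonalizable, with eigenvector matrix
$Z$ and spectral radius $\rho$. Under a convergence assumption on a resolvent series, and
for $M\ge 18\rho+1$, they bound the absolute error by
\begin{equation}\label{eq:PZ}
 \kappa(Z)\,K_M\,M\left(\frac{9e\rho}{M-1}\right)^{M-1},
\end{equation}
where $\kappa(Z)=\|Z\|\,\|Z^{-1}\|$ and $K_M$ involves the norm of the inverse of the Stein
operator \cite[Theorem~3.5]{PZ}. They find this estimate pessimistic in their experiments
and call for sharper ones. We determine how far one can go when the basis and the
coefficient matrix may be changed as well. Our criterion is the relative error, which is
the quantity reported in the experiments of \cite{PZ}, taken in the worst case over $t$ and $v$.

Among the earlier results, the closest concern rational approximation of the exponential at
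a single time. Borwein, Rakhmanov and Saff \cite{BRS} showed that $e^{nx}r_n(x)$, with $r_n$
rational of degree $n$, cannot tend uniformly to $1$ on an interval longer than $2\pi$.
Pritsker and Varga \cite{PV98,PV99} gave potential-theoretic criteria for weighted polynomial
and rational approximation of this kind on complex domains. On the imaginary axis, Jawecki and
Singh \cite{JS} identified the critical frequency for unitary approximants. These results tell
when approximation becomes possible. Asymptotic formulas for the error are known for a fixed
interval or disk \cite{Braess,Tref}, for shrinking sets \cite{JS,Jaw}, and for the absolute
error on a real interval that grows with the degree \cite{MM}. Poles shared by all times in an
interval have been studied for the absolute error on the negative real axis; see \cite{GS} and
its references. When the spectrum is an imaginary segment, our problem is close to the classical
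theory of band-limited functions and their widths \cite{SP,LW,Melk}, which Beylkin and Sandberg
\cite{BS} used to design time integrators.

Our main result covers every size $M$ and every compact connected spectral set $\Omega$ with
connected complement and capacity $\gamma>0$. The best relative error $\E_M(\Omega)$ on the
whole time interval satisfies
\begin{equation}\label{eq:main}
 \frac{1}{17}\,\mu_M(2\gamma)\le \E_M(\Omega)\le C\,(M+2\gamma)^6\,\mu_M(2\gamma),
\end{equation}
where $\mu_0(c)>\mu_1(c)>\dots$ are the singular values of the kernel $e^{icxt}$ on $\I\times\I$.
Thus a disk, a real interval and an imaginary interval of equal capacity are equally difficult,
up to a polynomial factor, at every accuracy. To our knowledge, no estimate of this kind was
known for general sets. For a tolerance $\varepsilon=e^{-L}$ with $\ln\gamma\ll L\ll\gamma$, it
shows that the smallest Stein equation has size
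\begin{equation}\label{eq:twoterm}
 \frac4\pi\,\gamma+\Bigl(\frac{2}{\pi^2}+o(1)\Bigr)L\ln\frac{\gamma}{L}.
\end{equation}
On segments, the first term agrees with the single-time thresholds of \cite{BRS,JS}. The second
is a term of Landau--Widom type \cite{LW}, and its coefficient is the same for all shapes. For
fixed $\rho$ and $M\to\infty$, it also follows that the constant $9$ in \eqref{eq:PZ} can be
lowered to $1/2$ by a suitable Stein equation, and no further.

The proof uses the Faber transform, which is well known to preserve the degree of a rational
function \cite{Ell,BR}. In its usual form it does not preserve the exponential. We apply it
instead to the \emph{logarithm} of the ratio between the approximant and the exponential. It then
preserves the exponential, the degrees, and the property that the poles do not depend on $t$.
This reduces every $\Omega$ to a vertical segment. There, the discretization of \cite{PZ} becomes
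nearly optimal once the Legendre polynomials are replaced by damped prolate spheroidal functions.

Section~\ref{sec:form} defines the class of methods and the error. Section~\ref{sec:error} proves
\eqref{eq:main}. Section~\ref{sec:methods} derives the optimal size and compares it with that of
polynomial methods, and Section~\ref{sec:concl} lists the questions left open.

\section{Mathematical Formulation}\label{sec:form}

Consider a matrix $T\in\C^{M\times M}$, a vector $b\in\C^M$, and a function $\phi:\I\to\C^M$,
with $M\ge1$. We call $(T,b,\phi)$ a \emph{Stein scheme of size $M$}. Given
$A\in\C^{N\times N}$ and $v\in\C^N$, the scheme approximates $u(t)=e^{(t+1)A}v$ by
\begin{equation}\label{eq:stein}
 u_M(t):=X^T\phi(t),\qquad\text{where}\quad X-TXA^T=bv^T .
\end{equation}
The method analyzed in \cite[Section~3]{PZ} is the case where $\phi$ lists the first $M$
orthonormal Legendre polynomials, $b=\sqrt2\,e_1$, and $T$ is the coefficient matrix of the
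Heaviside function $\Theta(t-s)$, with its last row set to zero.

Equation~\eqref{eq:stein} is uniquely solvable if and only if $I-zT$ is invertible for every
eigenvalue $z$ of $A$. In that case, vectorization gives
\[
 u_M(t)=(I\otimes\phi(t)^T)(I-A\otimes T)^{-1}(v\otimes b)=r_t(A)v,
 \qquad r_t(z):=\phi(t)^T(I-zT)^{-1}b .
\]
Let $\PP_n$ denote the polynomials of degree at most $n$.

\begin{lem}\label{lem:real}
Every Stein scheme of size $M$ has $r_t=p_t/q$, with $p_t\in\PP_{M-1}$ and $q(z)=\det(I-zT)$.
Conversely, every family $p_t\in\PP_{M-1}$, $t\in\I$, and every $q\in\PP_M$ with $q(0)=1$ arise in this way.
\end{lem}
\begin{proof}
The first claim is Cramer's rule. For the converse, write $q(z)=\prod_{j=1}^M(1-\theta_jz)$, where
some $\theta_j$ may vanish. Let $T$ be lower bidiagonal with diagonal $\theta_1,\dots,\theta_M$ and
unit subdiagonal, and let $b=e_1$. The entries of $q(z)(I-zT)^{-1}b$ are
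$z^{j-1}\prod_{i>j}(1-\theta_iz)$, $j=1,\dots,M$. They vanish to different orders at $0$, so they form a basis
of $\PP_{M-1}$. Take for $\phi(t)$ the coordinates of $p_t$ in this basis.
\end{proof}

The \emph{relative error} of a scheme on the matrix $A$, in the Euclidean norm, is
\begin{equation}\label{eq:relerr}
 \sup_{t\in\I}\ \sup_{v\ne0}\frac{\|u_M(t)-u(t)\|}{\|u(t)\|}
 =\sup_{t\in\I}\bigl\|r_t(A)e^{-(t+1)A}-I\bigr\| .
\end{equation}
If it equals $\varepsilon<1$, then $r_t(A)=e^{(t+1)A+\Delta_t}$ with $\|\Delta_t\|\le-\ln(1-\varepsilon)$.
Hence \eqref{eq:relerr} also controls the backward error used by Al-Mohy and Higham \cite{AH}.

Throughout, $\Omega\subset\C$ is a \emph{continuum}, by which we mean a compact connected set with more
than one point and with connected complement. Let
\[
 \Psi(w)=\gamma w+\gamma_0+\gamma_1w^{-1}+\cdots,\qquad \gamma>0,
\]
be the conformal map from $\{|w|>1\}$ onto $\C\setminus\Omega$. The number $\gamma$ is the logarithmic
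capacity of $\Omega$. It is the radius for a disk and a quarter of the length for a segment. We define
\[
 \E_M(\Omega):=\inf\ \sup_{t\in\I}\ \max_{z\in\Omega}\bigl|r_t(z)e^{-(t+1)z}-1\bigr| ,
\]
where the infimum is over all Stein schemes of size $M$ with $I-zT$ invertible on $\Omega$. By
\eqref{eq:relerr}, this is the best relative error that can be guaranteed for all normal matrices with
spectrum in $\Omega$. Clearly $\E_M(\Omega)\le1$, and $\E_M(\Omega)$ is nonincreasing in $M$.

Finally, we set
\[
 c:=2\gamma,\qquad \F y(x):=\int_{-1}^1e^{icxt}y(t)\,dt,
\]
and denote the norm of $L^2(\I)$ by $\|\cdot\|_\I$. The prolate spheroidal functions $\psi_0,\psi_1,\dots$
form a real orthonormal basis of $L^2(\I)$, and $\F\psi_k=i^k\mu_k\psi_k$ with $\mu_0>\mu_1>\dots>0$
\cite{SP}. The numbers $\mu_k=\mu_k(c)$ are the singular values of $\F$. Since
$\sum_k\mu_k^2=\iint|e^{icxt}|^2dx\,dt=4$, we have $\mu_M\le\sqrt2$ for $M\ge1$.
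The letter $C$ denotes absolute constants, which may change from line to line.

\section{Best relative error}\label{sec:error}

The goal of this section is \eqref{eq:main}, restated in Theorem~\ref{thm:main} below. We first move an
approximation from $\Omega$ to the unit disk and deduce the lower bound. We then show how to move in the
opposite direction, and construct the approximation to be moved.

The zeros of a polynomial $p$ that does not vanish on $\Omega$ can be written as
$\Psi(a_1),\dots,\Psi(a_m)$, with $|a_j|>1$. We define
\[
 p^\flat(w):=\prod_{j=1}^m\Bigl(1-\frac{w}{a_j}\Bigr).
\]
On the closed unit disk, $\ln p^\flat$ denotes the branch that vanishes at $0$. The norms
$\|\cdot\|_{L^\nu}$ refer to the normalized arc length on the unit circle.

\begin{lem}\label{lem:flat}
Let $p,q$ be polynomials, with $q$ zero-free on $\Omega$, and let $\tau\ge0$. Assume that
\[
 \Bigl|\frac{p(z)}{q(z)}e^{-\tau z}-1\Bigr|\le\varepsilon<1,\qquad z\in\Omega .
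\]
Let $g$ be the principal logarithm of $(p/q)e^{-\tau z}$, and set $B:=-\ln(1-\varepsilon)$. Then
\begin{equation}\label{eq:f}
 f(w):=\ln p^\flat(w)-\ln q^\flat(w)-\tau\gamma w
\end{equation}
is the sum of the terms with positive exponent in the Laurent series of $g\circ\Psi$ on a thin annulus
$1<|w|<R_0$. Moreover,
\begin{equation}\label{eq:fbounds}
 |f'(w)|\le\frac{B}{1-|w|^2}\quad(|w|<1),\qquad
 \|f\|_{L^\nu}\le\frac{\nu B}{2}\quad(2\le\nu<\infty).
\end{equation}
\end{lem}
\begin{proof}
By assumption $p$ is zero-free on $\Omega$, the function $g$ is analytic near $\Omega$, and $|g|\le B$ on $\Omega$.
Let $\Psi(a_j)$ and $\Psi(b_j)$ be the zeros of $p$ and $q$. For $R_0$ close to $1$ and $1<|w|<R_0$,
\[
 (g\circ\Psi)'(w)=\sum_j\frac{\Psi'(w)}{\Psi(w)-\Psi(a_j)}
 -\sum_j\frac{\Psi'(w)}{\Psi(w)-\Psi(b_j)}-\tau\Psi'(w).
\]
Since $\Psi$ is univalent, for $|a|>1$ the functions
\[
 \frac{\Psi'(w)}{\Psi(w)-\Psi(a)}-\frac1{w-a}\qquad\text{and}\qquad\Psi'(w)-\gamma
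\]
are analytic in $|w|>1$ and vanish at infinity. They therefore contain only negative powers of $w$.
Hence the terms of $(g\circ\Psi)'$ with nonnegative exponent add up to
\[
 \sum_j\frac1{w-a_j}-\sum_j\frac1{w-b_j}-\tau\gamma=f'(w).
\]
As $f(0)=0$, the first claim follows.

Let $B_R:=\max_{|\zeta|=R}|g(\Psi(\zeta))|$, so that $\limsup_{R\downarrow1}B_R\le B$. For $|w|<1$,
\[
 |f'(w)|=\Bigl|\frac1{2\pi i}\oint_{|\zeta|=R}\frac{g(\Psi(\zeta))}{(\zeta-w)^2}\,d\zeta\Bigr|
 \le\frac{R\,B_R}{R^2-|w|^2}.
\]
The projection onto the nonnegative Fourier modes has norm $1/\sin(\pi/\nu)$ in $L^\nu$, $1<\nu<\infty$
\cite{HV}. After a shift of the modes, the same holds for the projection onto the positive ones. For $\nu\ge2$
this norm is at most $\nu/2$, and so $\|f(R\,\cdot)\|_{L^\nu}\le\nu B_R/2$. Letting $R\downarrow1$ gives \eqref{eq:fbounds}.
\end{proof}

The next lemma is the lower bound. It places no restriction on the degree of the denominator.

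\begin{lem}\label{lem:lower}
Let $q$ be a polynomial that is zero-free on $\Omega$, and let $p_t\in\PP_{M-1}$ for $t\in\I$. Then
\[
 \varepsilon:=\sup_{t\in\I}\max_{z\in\Omega}\Bigl|\frac{p_t(z)}{q(z)}e^{-(t+1)z}-1\Bigr|\ge\frac{\mu_M}{17}.
\]
\end{lem}
\begin{proof}
Since $\mu_M\le\sqrt2<17/12$, we may assume $\varepsilon\le1/12$. Then $B\le12\varepsilon/11\le1/11$.
Fix $t$, let $f$ be given by Lemma~\ref{lem:flat} with $p=p_t$ and $\tau=t+1$, and put
\[
 h(\theta):=f(ie^{i\theta})+f(ie^{-i\theta}),\qquad x=\cos\theta .
\]
Note that $(1-ie^{i\theta}/a)(1-ie^{-i\theta}/a)=1-2ix/a-1/a^2$ has degree one in $x$. Therefore
\[
 e^{h(\theta)}=\frac{\tilde p_t(x)}{\tilde q(x)}\,e^{-ic(t+1)x},
\]
where $\tilde p_t\in\PP_{M-1}$, and the polynomial $\tilde q$ is zero-free on $\I$ and independent of $t$.
By \eqref{eq:fbounds}, $\|h\|_{L^\nu}\le\nu B$. Using $k^k/k!\le e^{k-1}$, we get
\[
 \|e^h-1\|_{L^2}\le\sum_{k\ge1}\frac{\|h\|_{L^{2k}}^k}{k!}
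 \le\sum_{k\ge1}\frac{(2kB)^k}{k!}\le\frac{2B}{1-2eB}\le4.4\,\varepsilon .
\]
As $h$ is even, it follows that
\begin{equation}\label{eq:dist}
 \int_{-1}^1\Bigl|e^{icxt}-e^{-icx}\frac{\tilde p_t(x)}{\tilde q(x)}\Bigr|^2dx
 =\int_0^\pi|e^{h(\theta)}-1|^2\sin\theta\,d\theta\le\pi(4.4\,\varepsilon)^2\le64\,\varepsilon^2 .
\end{equation}
Let $\Pi$ be the orthogonal projector of $L^2(\I)$ onto the $M$-dimensional space
$e^{-icx}\,\PP_{M-1}/\tilde q$. By \eqref{eq:dist}, every function $x\mapsto e^{icxt}$, $t\in\I$, lies within
$8\varepsilon$ of this space. Integrating over $t$ shows that the Hilbert--Schmidt norm of $\F-\Pi\F$ is at most
$8\sqrt2\,\varepsilon$. Since $\Pi\F$ has rank at most $M$, we conclude that
$\mu_M\le\|\F-\Pi\F\|\le12\,\varepsilon$.
\end{proof}

For the opposite direction, given $P(w)=\prod_j(1-w/a_j)$ with all $|a_j|>1$, we define
\[
 P^\sharp(z):=\prod_j\frac{\Psi(a_j)-z}{\gamma a_j}.
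\]
This polynomial has the same degree as $P$ and is zero-free on $\Omega$.

\begin{lem}\label{lem:sharp}
Let $P,Q$ be polynomials without zeros in the closed unit disk, with $P(0)=Q(0)=1$. Let $\tau\ge0$, and write
$\ln P(w)-\ln Q(w)-\tau\gamma w=\sum_{k\ge1}g_kw^k$. Then, for $z\in\Omega$,
\[
 \frac{e^{\tau\gamma_0}P^\sharp(z)}{Q^\sharp(z)}\,e^{-\tau z}=e^{G(z)},
 \qquad\text{with}\quad |G(z)|\le9\sum_{k\ge1}k\,|g_k| .
\]
\end{lem}
\begin{proof}
The Faber polynomials $F_k$ of $\Omega$ are generated by
\begin{equation}\label{eq:faber}
 \frac{w\Psi'(w)}{\Psi(w)-z}=\sum_{k\ge0}F_k(z)w^{-k},\qquad z\in\Omega,\ |w|>1 .
\end{equation}
In particular, $F_0=1$ and $F_1(z)=(z-\gamma_0)/\gamma$. Subtracting $1$, dividing by $w$, and integrating from
$\infty$ to $a$, we obtain
\[
 \frac{\Psi(a)-z}{\gamma a}=\exp\Bigl(-\sum_{k\ge1}\frac{F_k(z)}{k\,a^k}\Bigr),\qquad |a|>1 .
\]
Since $\ln(1-w/a)=-\sum_{k\ge1}w^k/(ka^k)$, the stated identity holds with $G=\sum_{k\ge1}g_kF_k$.

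It remains to bound $F_k$. For $z\in\Omega$, the function $H(\zeta)=\gamma/(\Psi(1/\zeta)-z)$ is univalent in the unit disk,
with $H(0)=0$ and $H'(0)=1$. The Koebe distortion theorem \cite[Chapter~2]{Duren} gives
$|\zeta H'(\zeta)/H(\zeta)|\le(1+|\zeta|)/(1-|\zeta|)$. By \eqref{eq:faber},
$\zeta H'(\zeta)/H(\zeta)=\sum_kF_k(z)\zeta^k$. Cauchy's estimate on $|\zeta|=k/(k+1)$ now yields
$|F_k(z)|\le e(2k+1)\le9k$ for $k\ge1$.
\end{proof}

To use Lemma~\ref{lem:sharp} we need decaying coefficients $g_k$, and hence an approximation that is accurate in a
neighborhood of a segment. Let
\[
 D:=\lceil100(M+c)\rceil,\qquad \varrho:=1+\frac1D,\qquad
 \B:=\Bigl\{\tfrac12(\zeta+\zeta^{-1}):1\le|\zeta|\le\varrho\Bigr\}.
\]
The set $\B$ is a filled Bernstein ellipse. Its points satisfy $|x|\le2$ and $c\,|\mathrm{Im}\,x|\le1/100$.
We will use two classical facts about $p\in\PP_n$. The Legendre expansion gives
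$\max_\I|p|\le(n+1)\|p\|_\I/\sqrt2$, and Bernstein's lemma gives
$|p(\frac12(\zeta+\zeta^{-1}))|\le|\zeta|^n\max_\I|p|$ for $|\zeta|\ge1$.

\begin{lem}\label{lem:nik}
Let $W$ be an entire function with $|W(x)|\le\Gamma e^{2c|x|}$ for all $x\in\C$. Then
\[
 \max_{x\in\B}|W(x)|\le3D\,\bigl(\|W\|_\I+\Gamma\mu_M^2\bigr).
\]
\end{lem}
\begin{proof}
Put $\beta:=c/(M+c+1)<1$. We first prove the rough estimate
\begin{equation}\label{eq:rough}
 \mu_M\ge\frac{(\beta/4)^M}{2(M+c+1)^{3/2}} .
\end{equation}
For $p\in\PP_M$ with $\|p\|_\I=1$, let $Y(x):=p(x)\bigl(\sin(\beta x)/(\beta x)\bigr)^{M+1}$.
Then $\|Y\|_\I\ge2^{-M-1}$. On the real line $|p(x)|\le(M+1)(2\max\{1,|x|\})^M$, and hence
\[
 |Y(x)|\le(M+1)(2/\beta)^M\min\{1,1/|\beta x|\}.
\]
The exponential type of $Y$ is at most $(M+1)\beta\le c$. By the Paley--Wiener and Plancherel theorems, $Y=\F y$ with
\[
 \|y\|_\I=\sqrt{\frac{c}{2\pi}}\,\|Y\|_{L^2(\mathbb R)}
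 \le\sqrt{\frac{2c}{\pi\beta}}\,(M+1)\Bigl(\frac2\beta\Bigr)^M
 \le(M+c+1)^{3/2}\Bigl(\frac2\beta\Bigr)^M .
\]
The map $p\mapsto y$ is linear and injective, and $\dim\PP_M=M+1$. Thus \eqref{eq:rough} follows from the max--min
characterization of $\mu_M$.

By Cauchy's estimate, the $k$-th Taylor coefficient of $W$ has modulus at most $\Gamma(2ec/k)^k$. Let $P\in\PP_{D-1}$ be the
Taylor polynomial of $W$. Since $4ec/D\le\beta/4$ and $D-2M\ge98(M+c)$, for $|x|\le2$ we get from \eqref{eq:rough}
\[
 |W(x)-P(x)|\le2\Gamma(\beta/4)^D\le8(M+c+1)^3\,4^{-98(M+c)}\,\Gamma\mu_M^2\le\Gamma\mu_M^2 .
\]
Finally, $\max_\B|P|\le\varrho^D D\|P\|_\I/\sqrt2\le2D(\|W\|_\I+\sqrt2\,\Gamma\mu_M^2)$. Adding the last two estimates
and using $D\ge100$ proves the lemma.
\end{proof}

We now discretize the Heaviside function as in \cite{PZ}, but in another basis and without modifying the last row. Let
$\phi=(\phi_1,\dots,\phi_M)^T$ list a real orthonormal basis of
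\[
 S:=e^{-(t+1)}S_0,\qquad S_0:=\operatorname{span}\{\psi_0,\dots,\psi_{M-1}\},
\]
and set
\begin{equation}\label{eq:T}
 T:=\int_\I\int_\I\Theta(t-s)\,\phi(t)\phi(s)^T\,ds\,dt,\qquad b:=\int_\I\phi(t)\,dt .
\end{equation}

\begin{lem}\label{lem:segment}
For the scheme \eqref{eq:T} and every $z=-1+icx$ with $x\in\B$, the matrix $I-zT$ is invertible and
\[
 \max_{t\in\I}\bigl|r_t(z)e^{-(t+1)z}-1\bigr|\le C D^4\mu_M .
\]
\end{lem}
\begin{proof}
Note that $\mathrm{Re}\,z\le-1/2$ and $|z|\le D$. Since $\Theta(t-s)+\Theta(s-t)=1$ almost everywhere, we have
$T+T^T=bb^T$; the Legendre case of this identity is used in \cite[Lemma~3.6]{PZ}. Hence the Hermitian part of $T-z^{-1}I$ is at least
$|\mathrm{Re}\,z|/|z|^2$ times the identity. It follows that $I-zT$ is invertible, with
\begin{equation}\label{eq:res}
 \|(I-zT)^{-1}\|\le\frac{|z|}{|\mathrm{Re}\,z|}\le2D .
\end{equation}

Next, we estimate the distance from $S$ of $u_z(t):=e^{(t+1)z}=e^{-(t+1)}e^{icx}e^{icxt}$. As the $\psi_k$ are real, the distance of
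$t\mapsto e^{icxt}$ from $S_0$ is the supremum of $|\F y(x)|$ over all $y\perp S_0$ with $\|y\|_\I=1$. For such $y$ we have
$\|\F y\|_\I\le\mu_M$, and Lemma~\ref{lem:nik} applies to $\F y$ with $\Gamma=\sqrt2$. Therefore, denoting by $\Pi$ the orthogonal
projector onto $S$,
\begin{equation}\label{eq:best}
 \|u_z-\Pi u_z\|_\I\le CD\mu_M .
\end{equation}

Let $Vy(t):=\int_{-1}^ty(s)\,ds$, so that $\|V\|\le2$ and $u_z=1+zVu_z$. The matrix $T$ represents $\Pi V$ on $S$, and $b$ represents $\Pi1$.
Thus $U_z(t):=r_t(z)$ belongs to $S$ and satisfies $U_z=\Pi1+z\Pi VU_z$. Subtracting the two equations gives
\[
 (I-z\Pi V)(\Pi u_z-U_z)=z\,\Pi V(u_z-\Pi u_z).
\]
By \eqref{eq:res} and \eqref{eq:best}, we obtain $\|u_z-U_z\|_\I\le CD^3\mu_M$.

To pass to the maximum norm, consider
\[
 W(t):=e^{t+1}\bigl(u_z(t)-U_z(t)\bigr)=e^{icx(t+1)}-e^{t+1}U_z(t).
\]
The function $e^{t+1}U_z$ lies in $S_0$. Its norm is at most $CD$, by \eqref{eq:res} and $\|b\|\le\sqrt2$. It therefore equals $\F y$ for some $y$
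with $\|y\|_\I\le CD/\mu_{M-1}\le CD/\mu_M$. Hence $W$ extends to an entire function of $t$, and Lemma~\ref{lem:nik} applies with $\Gamma=CD/\mu_M$.
Since $\|W\|_\I\le CD^3\mu_M$, this gives $\max_\I|W|\le CD^4\mu_M$. The proof is complete because
$|r_t(z)e^{-(t+1)z}-1|=|W(t)|\,|e^{-icx(t+1)}|\le2|W(t)|$.
\end{proof}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every continuum $\Omega$ of capacity $\gamma$ and every $M\ge1$,
\[
 \frac1{17}\,\mu_M(2\gamma)\le\E_M(\Omega)\le C\,(M+2\gamma)^6\,\mu_M(2\gamma).
\]
\end{thm}
\begin{proof}
The lower bound follows from Lemmas~\ref{lem:real} and \ref{lem:lower}.

For the upper bound, recall that $\E_M(\Omega)\le1$. We may therefore assume that $D^6\mu_M$ is smaller than a suitable absolute constant.
In particular, the bound $\eta:=CD^4\mu_M$ of Lemma~\ref{lem:segment} is at most $1/2$. Write $r_t=p_t/q$ for the scheme \eqref{eq:T}, as in
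Lemma~\ref{lem:real}. Fix $t\in\I$ and put $\tau=t+1$. The principal logarithm $g$ of $r_t(z)e^{-\tau z}$ is analytic near
$-1+ic\B$, and $|g|\le2\eta$ on this set.

The segment $\Sigma:=-1+ic\,\I$ has the exterior map
\[
 \Psi_\Sigma(w)=-1+\gamma\,(w-w^{-1}),
\]
so it has the same capacity as $\Omega$. The substitution $w=i\zeta$ shows that $\Psi_\Sigma$ maps $1<|w|\le\varrho$ into $-1+ic\B$.
Let $P_t:=p_t^\flat$ and $Q:=q^\flat$, where $\flat$ is taken with respect to $\Sigma$. By Lemma~\ref{lem:flat}, applied to $\Sigma$,
\[
 \ln P_t(w)-\ln Q(w)-\tau\gamma w=\sum_{k\ge1}g_kw^k,
\]
where the $g_k$ are Laurent coefficients of $g\circ\Psi_\Sigma$. Parseval's identity on $|w|=\varrho$ gives
$\sum_{k\ge1}|g_k|^2\varrho^{2k}\le4\eta^2$. Consequently,
\[
 9\sum_{k\ge1}k|g_k|\le18\,\eta\Bigl(\sum_{k\ge1}k^2\varrho^{-2k}\Bigr)^{1/2}\le CD^{3/2}\eta\le CD^6\mu_M\le1 .
\]
Now take $\sharp$ with respect to $\Omega$, and define
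\begin{equation}\label{eq:rhat}
 \hat r_t(z):=\frac{e^{(t+1)\gamma_0}P_t^\sharp(z)}{Q^\sharp(z)} .
\end{equation}
Since $|e^G-1|\le2|G|$ for $|G|\le1$, Lemma~\ref{lem:sharp} yields $|\hat r_t(z)e^{-(t+1)z}-1|\le CD^6\mu_M$ for $z\in\Omega$ and $t\in\I$.

The numerator in \eqref{eq:rhat} lies in $\PP_{M-1}$. The denominator lies in $\PP_M$, is zero-free on $\Omega$, and does not depend on $t$.
If $Q^\sharp(0)=0$, we add a small constant to $Q^\sharp$, which changes the error arbitrarily little. After scaling the numerator and the denominator,
Lemma~\ref{lem:real} realizes $\hat r_t$ by a Stein scheme of size $M$. As $D\le101(M+2\gamma)$, the theorem follows.
\end{proof}

The upper bound extends to nonnormal matrices. The lower bound persists when the scheme is designed for one particular matrix.

\begin{cor}\label{cor:matrix}
Let $\Omega$ be a continuum of capacity $\gamma$, and let $M\ge1$.
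\begin{itemize}
\item[(i)] There is a Stein scheme of size $M$ with the following property. Its relative error \eqref{eq:relerr} is at most
$C(M+2\gamma)^6\mu_M(2\gamma)$ whenever the numerical range of $A$ lies in $\Omega$. It is at most $\kappa(Z)$ times this quantity
whenever $A$ has spectrum in $\Omega$ and is diagonalized by $Z$.
\item[(ii)] There is a diagonal matrix $A$ with spectrum in $\Omega$ such that every Stein scheme of size $M$ that is uniquely solvable for $A$
has relative error at least $\mu_M(2\gamma)/18$ on $A$.
\end{itemize}
\end{cor}
\begin{proof}
For a function $f$ analytic near the numerical range of $A$, the norm $\|f(A)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that set
\cite{CP}. This estimate and diagonalization, applied to $f(z)=r_t(z)e^{-(t+1)z}-1$, give (i).

For (ii), let $z_1,z_2,\dots$ be distinct and dense in $\Omega$, and put $\varepsilon=\mu_M/18$. Suppose that the claim fails for every
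$A=\operatorname{diag}(z_1,\dots,z_m)$. Then there are $p_t^{(m)}\in\PP_{M-1}$ and nonzero $q^{(m)}\in\PP_M$ with
\[
 |p^{(m)}_t(z_j)e^{-(t+1)z_j}-q^{(m)}(z_j)|\le\varepsilon\,|q^{(m)}(z_j)|,\qquad j\le m,\ t\in\I .
\]
Scale these polynomials so that the coefficient vector of $q^{(m)}$ has norm one, and pass to a subsequence along which $q^{(m)}\to q\ne0$.
For each $t$, the polynomials $p_t^{(m)}$ are bounded at $z_1,\dots,z_M$, so they have a limit point $p_t\in\PP_{M-1}$. By density,
$|p_te^{-(t+1)z}-q|\le\varepsilon|q|$ on $\Omega$. Since $\Omega$ has no isolated points, every zero of $q$ in $\Omega$ is a zero of every $p_t$, with at
least the same multiplicity. Cancelling these zeros contradicts Lemma~\ref{lem:lower}.
\end{proof}

\section{Consequences for Numerical Methods}\label{sec:methods}

The singular values $\mu_M$ have been studied in great detail. We use the known estimates to turn Theorem~\ref{thm:main} into explicit formulas, and
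then compare the outcome with two classes of polynomial methods.

\subsection{Size of the Stein equation}

Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals, as functions of the modulus $k$, and let $k'=\sqrt{1-k^2}$.
Put $\lambda_M:=c\mu_M^2/(2\pi)$. Bonami and Karoui \cite[Theorem~2]{BK} proved that, uniformly for $M\ge3$ and $1\le c\le\pi M/2$,
\begin{equation}\label{eq:BK}
 \ln\lambda_M=-\frac{\pi^2}{2}\Bigl(M+\frac12\Bigr)\int_k^1\frac{ds}{s\,\mathbf E(s)^2}+O(\ln M),
 \qquad\text{where}\quad M+\frac12=\frac{2c}{\pi}\,\frac{\mathbf E(k)}{k}.
\end{equation}
For fixed $c>0$, Widom's theorem gives $M\mu_M^{1/M}\to ec/4$ as $M\to\infty$; see \cite{Widom} and \cite[Eq.~(5)]{BK}.

\begin{cor}\label{cor:rate}
Let $\Omega$ be a continuum of capacity $\gamma$.
\begin{itemize}
\item[(i)] If $\gamma\ge1$ and $M\ge\max\{3,4\gamma/\pi\}$, then $|\ln\E_M(\Omega)+\Lambda|\le C\ln M$, where $k\in(0,1)$ and $\Lambda$ are defined by
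\begin{equation}\label{eq:param}
 M+\frac12=\frac{4\gamma}{\pi}\,\frac{\mathbf E(k)}{k},\qquad
 \Lambda=2\gamma\,\frac{\mathbf K(k')-\mathbf E(k')}{k}.
\end{equation}
\item[(ii)] For fixed $\Omega$, we have $M\,\E_M(\Omega)^{1/M}\to e\gamma/2$ as $M\to\infty$. The same limit holds for the best absolute error.
\end{itemize}
\end{cor}
\begin{proof}
The derivative formulas for $\mathbf K$ and $\mathbf E$, together with Legendre's relation, give
\[
 \frac{d}{dk}\,\frac{\mathbf K(k')-\mathbf E(k')}{\mathbf E(k)}=-\frac{\pi}{2k\,\mathbf E(k)^2}.
\]
Hence \eqref{eq:BK} reads $\ln\lambda_M=-2\Lambda+O(\ln M)$, and Theorem~\ref{thm:main} gives (i). Part (ii) follows from Widom's theorem. The absolute and relative
errors differ by the factor $|e^{(t+1)z}|$, which is bounded above and below on $\I\times\Omega$.
\end{proof}

For the disk $|z|\le\rho$ we have $\gamma=\rho$. Consider bounds of the form \eqref{eq:PZ} whose prefactor is subexponential in $M$, uniformly on this disk.
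By part (ii), such a bound holds with $1/2$ in place of $9$ for a suitable sequence of Stein schemes. With a smaller constant, it holds for no sequence.

The onset of convergence can be bounded from below without any polynomial loss. The same argument applies to two subclasses. Schemes with nilpotent $T$ have
polynomial $r_t$, so they use only products with $A$, as do truncated Taylor and Chebyshev expansions. Schemes with polynomial $\phi$ include the method of \cite{PZ}.

\begin{lem}\label{lem:onset}
Let a Stein scheme of size $M$, with $I-zT$ invertible on the continuum $\Omega$, satisfy $|r_t(z)e^{-(t+1)z}-1|\le\varepsilon$ on $\I\times\Omega$, where
$0<\varepsilon<1$. Put $B=-\ln(1-\varepsilon)$ and $\rho=\max_{z\in\Omega}|z|$.
\begin{itemize}
\item[(i)] If $\gamma\ge1$, then $M\ge\frac4\pi(\gamma-1)-\frac B\pi\ln(2\gamma)$.
\item[(ii)] If $T$ is nilpotent, then $M-1\ge4\gamma-2\sqrt{2B\gamma}$.
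\item[(iii)] If the entries of $\phi$ lie in $\PP_{M-1}$, then $M-1\ge\rho-\sqrt{2B\rho}$.
\end{itemize}
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:flat} to $r_1$, with $\tau=2$. For $0\le s<1$, the segment $[-is,is]$ is seen from any point outside the unit disk under an angle of less than $\pi/2$.
Each of the at most $2M$ linear factors in \eqref{eq:f} therefore contributes at most $\pi/2$ to $\mathrm{Im}\,(f(is)-f(-is))$. The term $-2\gamma w$ contributes $-4\gamma s$.
Integrating the first bound in \eqref{eq:fbounds}, we find
\[
 4\gamma s-\pi M\le|f(is)-f(-is)|\le B\ln\frac{1+s}{1-s}.
\]
The choice $s=1-1/\gamma$ proves (i).

Next, suppose that Lemma~\ref{lem:flat} applies with $q=1$, $p\in\PP_n$ and $\tau>0$. For $|a|>1$, the point $1/(s-a)$ lies in the disk with diameter
$[-1/(1-s),\,1/(1+s)]$. Hence
\[
 -\frac{B}{1-s^2}\le\mathrm{Re}\,f'(s)\le\frac{n}{1+s}-\tau\gamma .
\]
If $B<\tau\gamma$, the choice $1-s=\sqrt{B/(\tau\gamma)}$ gives
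\begin{equation}\label{eq:poly}
 n\ge2\tau\gamma-2\sqrt{B\tau\gamma},
\end{equation}
and otherwise \eqref{eq:poly} is trivial. Taking $p=r_1$ and $\tau=2$ proves (ii). For (iii), fix $z\in\Omega$ with $|z|=\rho$. Then $r_t(z)$ is a polynomial of degree at most $M-1$
in $\zeta=(t+1)z$. It approximates $e^\zeta$ with relative error at most $\varepsilon$ on the segment $[0,2z]$, whose capacity is $\rho/2$. Apply \eqref{eq:poly} to this segment, with $\tau=1$.
\end{proof}

Let $M_\Omega(\varepsilon)$ be the smallest $M$ for which $\E_M(\Omega)<\varepsilon$.

\begin{thm}\label{thm:size}
As $\gamma\to\infty$, the following statements hold uniformly over all continua $\Omega$ of capacity $\gamma$.
\begin{itemize}
\item[(i)] For fixed $\varepsilon\in(0,1)$,
\[
 \frac4\pi\,\gamma-O(\ln\gamma)\le M_\Omega(\varepsilon)\le\frac4\pi\,\gamma+O(\ln^2\gamma).
\]
\item[(ii)] If $L=\ln(1/\varepsilon)$ satisfies $L/\ln\gamma\to\infty$ and $L/\gamma\to0$, then
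\[
 M_\Omega(\varepsilon)=\frac4\pi\,\gamma+\Bigl(\frac2{\pi^2}+o(1)\Bigr)L\ln\frac\gamma L .
\]
\end{itemize}
\end{thm}
\begin{proof}
Both right-hand sides in \eqref{eq:param} decrease with $k$. If $M$ is allowed to be real, \eqref{eq:param} thus defines an increasing function $M=m(\Lambda)$.
As $k'\to0$, the standard expansions read
\[
 \frac{\mathbf E(k)}{k}=1+\frac{k'^2}{2}\ln\frac1{k'}+O(k'^2),\qquad
 \frac{\mathbf K(k')-\mathbf E(k')}{k}=\frac\pi4k'^2+O(k'^4).
\]
Eliminating $k'$, we obtain
\begin{equation}\label{eq:m}
 m(\Lambda)=\frac4\pi\gamma-\frac12+\frac2{\pi^2}\,\Lambda\Bigl(\ln\frac\gamma\Lambda+O(1)\Bigr),\qquad 0<\Lambda\le\gamma .
\end{equation}
In this range $m(\Lambda)=O(\gamma)$, so the error term in Corollary~\ref{cor:rate}(i) is $O(\ln\gamma)$. Let $C_0$ be a large absolute constant and let $\gamma$ be large.
In both cases, the corollary applies to $M=\lceil m(L+C_0\ln\gamma)\rceil$ and gives $\E_M(\Omega)<\varepsilon$. By \eqref{eq:m}, this proves both upper bounds.
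In case (ii), it also applies to $M=\lfloor m(L-C_0\ln\gamma)\rfloor$ and gives $\E_M(\Omega)>\varepsilon$. The lower bound in (ii) then follows from \eqref{eq:m}, because $\E_M(\Omega)$ is
nonincreasing. The lower bound in (i) is Lemma~\ref{lem:onset}(i).
\end{proof}

\subsection{Comparison with polynomial methods}

Table~\ref{tab:sizes} lists the leading terms given by Theorem~\ref{thm:size}(i) and Lemma~\ref{lem:onset} for some common spectral sets.
On every continuum of large capacity, a scheme with nilpotent $T$ must be asymptotically at least $\pi$ times larger than the best Stein scheme.
A polynomial basis in time loses at least the same factor on a segment that starts at the origin, whatever matrix $T$ is used.
If the segment is first centered by a shift of $A$, it still loses at least a factor $\pi/2$. On segments, therefore, no sharper analysis of the Legendre discretization can reach the optimal size.

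\begin{table}[ht]
\centering
\caption{Leading term of the size $M$ needed for a fixed relative tolerance as $\rho\to\infty$. The last two columns are lower bounds.}
\label{tab:sizes}
\begin{tabular}{lcccc}
\toprule
$\Omega$ & $\gamma$ & Best Stein scheme & Nilpotent $T$ & Polynomial $\phi$\\
\midrule
$[-\rho,0]$ or $[0,i\rho]$          & $\rho/4$ & $\rho/\pi$  & $\ge\rho$  & $\ge\rho$\\
$[-\rho,\rho]$ or $[-i\rho,i\rho]$  & $\rho/2$ & $2\rho/\pi$ & $\ge2\rho$ & $\ge\rho$\\
$\{|z|\le\rho\}$                    & $\rho$   & $4\rho/\pi$ & $\ge4\rho$ & $\ge4\rho/\pi$\\
\bottomrule
\end{tabular}
\end{table}

The schemes that attain the third column are explicit. One forms the matrix \eqref{eq:T}, which depends only on $M$ and $\gamma$. For each nonzero eigenvalue $\theta$ of this matrix, one solves
$-1+\gamma(a-a^{-1})=1/\theta$ with $|a|>1$. The points $\Psi(a)$ are the zeros of the denominator in \eqref{eq:rhat}, and the zeros of the numerators are moved in the same way.
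The shape of $\Omega$ enters only in this last step.

\section{Conclusions}\label{sec:concl}

We have determined, up to a polynomial factor, the best relative accuracy with which a Stein equation of size $M$ can deliver $e^{(t+1)A}v$ on a time interval, for normal matrices with spectrum
in a continuum. The answer depends on the continuum only through its capacity. It is attained by the discretization of Pozza and Zahid in a damped prolate basis, followed by a conformal change of the zeros and poles.

The results concern the worst-case relative error of schemes that do not depend on $v$. They give no lower bound for Arnoldi-type methods, which adapt to $v$. They also do not determine the onset of convergence of the
absolute error, unless $\Omega$ lies on the imaginary axis, where the two errors coincide. For strongly damped problems the absolute error can be far smaller, as in \cite{GS}.

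The constant and the exponent $6$ in Theorem~\ref{thm:main} have not been optimized, and the upper bound is not meant as a practical estimate for moderate $M$. Because of the polynomial factor, the second term of
$M_\Omega(\varepsilon)$ for fixed $\varepsilon$ remains open. Finally, our analysis assumes exact arithmetic, and we have not studied how to realize the nearly optimal schemes by well-conditioned Stein equations.

\end{document}
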